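# Understanding Low-rank Attention by Input Projection: A Short Proof of Compressibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention layers can be compressed when their tokens lie near a low-dimensional subspace. Yu et al. (2025) quantify this with upper and lower error bounds in terms of the first discarded singular value of the embedding. We give a short, self-contained proof of both bounds. Compressing the weights is the same as projecting the input, so the upper bound follows from one application of the product rule. The lower bound follows from one softmax that can be evaluated exactly. The printed upper bound needs a correction, because it is false when a token may be repeated arbitrarily often. We prove the stated rate $\mathcal O(\sqrt d\,\sigma_{\tilde d+1})$ for inputs without repetition. When each token occurs at most $m$ times, we prove $\mathcal O(\sqrt{md}\,\sigma_{\tilde d+1})$ and show that neither square root can be removed.

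## 1 Introduction

Transformers for time series embed a few numbers at a time into a space with hundreds of dimensions. The embedded tokens therefore tend to have a low numerical rank, which suggests that low-rank query, key, and value matrices should suffice. The central compressibility theorem of Yu et al. (2025, Theorem 3) makes this precise, and it supports their compression of the Chronos model. Its proof runs over several pages, following the error separately through the values, the logits, and each softmax entry. This raises a natural question: how much of that bookkeeping is needed?

We show that little of it is. We hold the weights fixed, move the input, and estimate whole matrices. Related work is discussed in Appendix A. All comments on Yu et al. refer to their arXiv version of October 2025. Our contributions are as follows.

1. **A short proof of compressibility.** We derive the upper bound, for any number of heads, from a Lipschitz estimate that takes a few lines to prove. We obtain the lower bound from an exact formula, which improves its constant from $1/4$ to $1/2$. (See Section 2.)
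2. **The sharp form of the statement.** We show that the printed upper bound fails on repeated tokens and that our correction is optimal up to a constant. We also treat the degenerate cases in which "rank $\tilde d$" must mean "rank at most $\tilde d$." (See Section 3.)
3. **Flow-of-ranks.** As a complement, we shorten the proof of the companion theorem on rank growth, with its statement unchanged. (See Section 4.)

## 2 From Compressed Weights to Projected Inputs

Let $U\in\mathbb R^{d\times L}$ be an input, and let $W=(W_Q,W_K,W_V)$ be a triple of $d\times d$ matrices. With the softmax applied to each column, write

$$
\mathrm{Attention}(U;W)=W_VF_A(U),\qquad F_A(U)=U\,\mathrm{softmax}(U^\top AU),\qquad A=\frac{W_Q^\top W_K}{\sqrt d}.
$$

For $h$ heads, split each weight matrix into $h$ blocks of $d_h=d/h$ rows. Then $\text{MH-Attention}(U;W,h)$ stacks the matrices $W_V^{(i)}F_{A_i}(U)$, where $A_i=(W_Q^{(i)})^\top W_K^{(i)}/\sqrt{d_h}$.

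Given a vocabulary $\Xi\in\mathbb R^{d\times N}$, we say that $U$ is *drawn from $\Xi$ with multiplicity at most $m$* if its columns are selected from those of $\Xi$ and no column index is selected more than $m$ times. Every input made of columns of $\Xi$ has this property for some $m\le L$.

**Theorem 1.** Let $C>0$ and $K=(1+2C^3)e^{2C^3}$.

1. **(Low-rank inputs allow compression.)** Suppose that the columns of $\Xi$ have norm at most $C$, that $\|W_Q^\top W_K\|_2\le C\sqrt d$, and that $\|W_V\|_2\le C\sqrt d$. For every $\tilde d<d$, there is a triple $\tilde W$ of matrices of rank at most $\tilde d$ with
$$
\|\tilde W_Q^\top\tilde W_K\|_2\le\|W_Q^\top W_K\|_2,\qquad \|\tilde W_V\|_2\le\|W_V\|_2, \tag{1}
$$
such that, for all $L,m\ge1$ and every $U\in\mathbb R^{d\times L}$ drawn from $\Xi$ with multiplicity at most $m$,
$$
\|\mathrm{Attention}(U;W)-\mathrm{Attention}(U;\tilde W)\|_F\le CK\sqrt{md}\;\sigma_{\tilde d+1}(\Xi). \tag{2}
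$$

2. **(High-rank inputs prevent compression.)** Let $L\ge d$ and $\sigma_1\ge\cdots\ge\sigma_d>0$. There exist $U\in\mathbb R^{d\times L}$ with these singular values, and matrices $W_Q,W_K$, with the following property. For every $\tilde d<d$, every orthogonal $W_V$, and every triple $\tilde W$ with $\operatorname{rank}(\tilde W_V)\le\tilde d$,
$$
\|\mathrm{Attention}(U;W)-\mathrm{Attention}(U;\tilde W)\|_F\ge\tfrac12\sigma_{\tilde d+1}. \tag{3}
$$

See Appendix B for the complete proof, which also covers multi-head attention. The original assumption $\sigma_{\tilde d+1}\le1$ is not needed. In addition, (3) allows the compressed layer to change its queries and keys.

The idea is as follows. Let $P$ be the orthogonal projector onto the leading $\tilde d$ left singular vectors of $\Xi$. Following Yu et al., take $\tilde W=WP:=(W_QP,W_KP,W_VP)$. Since each weight matrix acts directly on the input,

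$$
\mathrm{Attention}(U;WP)=\mathrm{Attention}(PU;W). \tag{4}
$$

Three perturbations of the weights have become one perturbation of the input, whose spectral norm is controlled by $\sigma_{\tilde d+1}(\Xi)$. It therefore suffices to prove the following estimate.

**Lemma 1.** If $\|A\|_2\le C$ and all columns of $X_0,X_1\in\mathbb R^{d\times L}$ have norm at most $C$, then
$$
\|F_A(X_1)-F_A(X_0)\|_F\le K\|X_1-X_0\|_2 .
$$

The spectral norm on the right is essential. A Frobenius norm there would replace $\sigma_{\tilde d+1}$ in (2) by $(\sum_{j>\tilde d}\sigma_j^2)^{1/2}$, which can be $\sqrt{d-\tilde d}$ times larger.

## 3 Repeated Tokens: How Strong Can the Bound Be?

Yu et al. state (2) without the factor $\sqrt m$, for all inputs made of vocabulary columns. That statement is false, however the compressed weights are chosen.

**Proposition 1.** Let $0<\sigma\le1$, $\Xi=\sigma I_d$, $W_Q=W_K=I_d$, and $W_V=\sqrt d\,I_d$, so that the hypotheses hold with $C=1$. For every $m\ge 1$, $\tilde d<d$, and $\tilde W$ with $\operatorname{rank}(\tilde W_V)\le\tilde d$, some input consisting of $m$ copies of one column of $\Xi$ has error at least $\sqrt{m(d-\tilde d)}\,\sigma$.

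For $d=2$ and $\tilde d=\sigma=1$, the error is at least $\sqrt L$, whereas the printed bound is a constant. For $\tilde d\le d/2$, the proposition matches (2) up to a constant factor. This also shows that the factor $\sqrt d$ is necessary, which the original lower bound left open.

The original proof loses the dependence on $L$ when it bounds the norm of a sum of $L$ vectors by $\sqrt L$ times their largest norm. The triangle inequality gives a factor of $L$. With that repair, the argument yields $\mathcal O(\sqrt d\,\sigma_{\tilde d+1})$ per token and $\mathcal O(\sqrt{Ld}\,\sigma_{\tilde d+1})$ in total, even without repetition. Theorem 1 implies the total bound because $m\le L$. The next result recovers the per-token bound and settles two remaining points about the statement.

**Proposition 2.**

1. **(Error per token.)** In Theorem 1(1), with $\tilde W=WP$, every column of the error has norm at most $C(1+4C^3)\sqrt d\,\sigma_{\tilde d+1}(\Xi)$, regardless of $m$ and $L$.
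2. **(Exact ranks.)** If $W_V$, $W_Q^\top W_K$, and $\sigma_{\tilde d+1}(\Xi)$ are all nonzero, then Theorem 1(1) holds with all three ranks equal to $\tilde d$ and with $CK+1$ in place of $CK$. If any of the three is zero, exact ranks can be impossible.
3. **(Weights in the lower bound.)** For fixed $d\ge2$, $C$, and $1\ge\sigma_1\ge\cdots\ge\sigma_d>0$, the weights in Theorem 1(2) cannot satisfy $\|W_Q^\top W_K\|_2\le C\sqrt d$ once $L$ is large. The same holds with any positive constant in place of $1/2$.

See Appendix C for the proofs. The third statement explains why the lower bound chooses $W_Q$ and $W_K$ without a norm constraint, as the original construction also does.

## 4 Flow-of-ranks: Passing to a Limit

Theorem 4 of Yu et al. describes how a residual attention layer lifts small singular values. It is independent of Theorem 1, but it also has a short proof.

**Theorem 2.** Let $d=hd_h\le L$, $D\ge1$, and $1=\sigma_1\ge\cdots\ge\sigma_d>0$. For $U\in\mathbb R^{d\times L}$ with these singular values, set $Y=\text{MH-Attention}(U;W,h)$ and $Z=U+Y/\sqrt D$.

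1. Suppose that $\sqrt D\ge2e^2h$, and that $\|A_i\|_2\le1$ and $\|W_V^{(i)}\|_2\le1$ for all $i$. Then, for every $1\le k\le d$,
$$
\frac{\sigma_k(Z)}{\sigma_1(Z)}\le2\min_{1\le j\le k}\Big(\sigma_{k-j+1}+\frac{e^2h}{\sqrt D}\,\sigma_{\lfloor(j-1)/h\rfloor+1}\Big).
$$
2. There exist such a $U$ and weights with all $\|W_V^{(i)}\|_2\le1$ for which
$$
\frac{\sigma_k(Z)}{\sigma_1(Z)}\ge\frac14\Big(\sigma_{(i-1)d_h+\lceil k/i\rceil}+\frac{\sigma_{\lceil k/i\rceil}}{\sqrt D}\Big)
$$
whenever $1\le k\le d$, $1\le i\le h$, and $\lceil k/i\rceil<d_h$.

See Appendix D for the proof. The example in the second statement is essentially that of Yu et al. We evaluate it in the limit of hard attention, which removes the need for error terms.

## 5 Conclusion

Viewing weight compression as input projection reduces the upper bound to a single derivative, and the lower bound needs only one explicit softmax. The argument also identifies the correct dependence on the context. The Frobenius error bound is governed by how often a token repeats, and the error bound for each token does not depend on the context at all.

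## Appendix A: Related Work

### A.1 Low-rank Compression of Attention

The closest work is Yu et al. (2025), and we know of no other proof of their compressibility theorem. The weights $WP$ are theirs, as is the idea of proving a lower bound with a diagonal input and large diagonal logits. Identity (4) and Lemma 1 replace their separate value and logit errors, second-order terms, and entrywise estimates of softmax quotients. Making the diagonal logits equal replaces their diagonal-dominance and perturbation argument. Earlier, Shirzad et al. (2024) proved per-token compression guarantees for nearly low-rank embeddings, of the same kind as Proposition 2(1).

### A.2 Lipschitz Bounds for Attention

Differentiating attention is a standard technique (Kim et al., 2021). Castin et al. (2024), building on Geshkovski et al. (2023), give a length-independent Lipschitz constant of nearly the same form as $K$. Yudin et al. (2025) bound the Jacobian by two terms that correspond to the two terms in our proof. The $\mathcal O(1/L)$ sensitivity of the softmax on bounded logits is also known; see, e.g., Ram et al. (2025).

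The Euclidean bounds of Castin et al. and Yudin et al. measure the input perturbation in the Frobenius norm, so they do not give (2). Our observation is that, in each term of the derivative, the Frobenius norm can be placed on a factor other than the perturbation. None of these results is invoked below.

## Appendix B: Proof of Lemma 1 and Theorem 1

We use three textbook facts:

- $\|MM'\|_F$ is at most both $\|M\|_2\|M'\|_F$ and $\|M\|_F\|M'\|_2$.
- $\sigma_j(MB)\ge\sigma_j(M)\,\sigma_{\min}(B)$ for square $B$.
- (Eckart–Young.) If $\operatorname{rank}(M')\le r$, then $\|M-M'\|_2\ge\sigma_{r+1}(M)$ and $\|M-M'\|_F^2\ge\sum_{j>r}\sigma_j(M)^2$.

The intuition behind Lemma 1 is that bounded logits make the softmax derivative of size $1/L$. This cancels the two factors of $\sqrt L$ contributed by the input.

*Proof of Lemma 1.* Let $E=X_1-X_0$ and $\kappa=e^{2C^3}$. For $t\in[0,1]$, set
$$
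X=X_0+tE,\qquad G=X^\top AX,\qquad S=\mathrm{softmax}(G),
$$
and let a dot denote the derivative in $t$. By convexity, the columns of $X$ have norm at most $C$. Hence $\|X\|_F\le C\sqrt L$, the entries of $G$ lie in $[-C^3,C^3]$, and the entries of $S$ lie in $[0,\kappa/L]$. In particular, $\|S\|_F\le\kappa$.

For a column $s$ of $S$, the softmax Jacobian is the covariance matrix $\operatorname{diag}(s)-ss^\top$, and
$$
0\preceq\operatorname{diag}(s)-ss^\top\preceq\operatorname{diag}(s). \tag{5}
$$
Its spectral norm is therefore at most $\kappa/L$. Applying this to each column gives
$$
\|\dot S\|_F\le\frac\kappa L\|\dot G\|_F=\frac\kappa L\|E^\top AX+X^\top AE\|_F\le\frac{2\kappa C^2}{\sqrt L}\|E\|_2 .
$$
By the product rule,
$$
\Big\|\frac{d}{dt}F_A(X)\Big\|_F=\|ES+X\dot S\|_F\le\|E\|_2\|S\|_F+C\sqrt L\,\|\dot S\|_F\le\kappa(1+2C^3)\|E\|_2 .
$$
Integrating over $[0,1]$ proves the lemma. ∎

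Additional heads require no additional work, so we prove the upper bound in the following form. It corresponds to Theorem 5 of Yu et al.

**Theorem 3.** The first statement of Theorem 1 holds for $\text{MH-Attention}$ if the assumptions on the weights are replaced by $\|A_i\|_2\le C$ and $\|W_V^{(i)}\|_2\le C\sqrt{d_h}$ for all $1\le i\le h$.

*Proof.* Take $\tilde W=WP$, with $P$ as in Section 2. The rank bounds and (1) hold because $P$ is an orthogonal projector of rank $\tilde d$.

Write $U=\Xi R$, where the columns of $R$ are standard basis vectors. The matrix $RR^\top$ is diagonal and counts how often each index is selected, so $\|R\|_2\le\sqrt m$. Thus
$$
\|U-PU\|_2\le\|(I-P)\Xi\|_2\|R\|_2\le\sqrt m\,\sigma_{\tilde d+1}(\Xi).
$$
As in (4), the error in head $i$ is $W_V^{(i)}\big(F_{A_i}(U)-F_{A_i}(PU)\big)$. The columns of $U$ and $PU$ have norm at most $C$, so Lemma 1 bounds the Frobenius norm of this error by $CK\sqrt{md_h}\,\sigma_{\tilde d+1}(\Xi)$. Summing the squares over the $h$ heads gives (2). ∎

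For the lower bound, we make all nonzero logits equal so that the softmax has a closed form.

*Proof of Theorem 1.* The first statement is Theorem 3 with $h=1$. For the second, let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and set
$$
U=[\,\Sigma\ \ 0\,],\qquad W_Q=W_K=\big(\sqrt d\,\log(L+1)\big)^{1/2}\,\Sigma^{-1}.
$$
Then $U^\top AU=\log(L+1)\operatorname{diag}(I_d,0)$. In each of the first $d$ columns, the exponentials sum to $(L+1)+(L-1)=2L$. The leading $d\times d$ block of the softmax is therefore
$$
B=\frac12I_d+\frac1{2L}\mathbf 1\mathbf 1^\top\succeq\frac12I_d .
$$
The first $d$ columns of $\mathrm{Attention}(U;W)$ form the matrix $W_V\Sigma B$, whose $(\tilde d+1)$st singular value is at least $\sigma_{\tilde d+1}/2$. The same columns of $\mathrm{Attention}(U;\tilde W)$ lie in the range of $\tilde W_V$, so they form a matrix of rank at most $\tilde d$. The Eckart–Young inequality gives (3). ∎

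## Appendix C: Proof of Propositions 1 and 2

When all tokens of an input are equal, attention has nothing to mix, and only the value matrix matters.

*Proof of Proposition 1.* By the Eckart–Young inequality, $\|W_V-\tilde W_V\|_F^2\ge d(d-\tilde d)$. Hence $\|(W_V-\tilde W_V)e_j\|_2^2\ge d-\tilde d$ for some $j$. Take $U=\sigma e_j\mathbf 1^\top\in\mathbb R^{d\times m}$. The columns of any softmax matrix $S$ sum to one, so $US=U$. The error is thus $(W_V-\tilde W_V)U$, whose Frobenius norm is at least $\sqrt{m(d-\tilde d)}\,\sigma$. ∎

*Proof of Proposition 2.* In the first two parts, write $\sigma=\sigma_{\tilde d+1}(\Xi)$.

**Error per token.** Use the notation from the proof of Lemma 1, with $X_0=PU$ and $X_1=U$. Each column of $E$ is a column of $(I-P)\Xi$, so it has norm at most $\sigma$. The entries of $\dot G$ are then at most $2C^2\sigma$ in magnitude. For corresponding columns $g$ of $G$ and $s$ of $S$,
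$$
\|\dot s\|_1=\sum_i s_i\,|\dot g_i-s^\top\dot g|\le4C^2\sigma,\qquad\text{so}\qquad \|Es+X\dot s\|_2\le(1+4C^3)\sigma .
$$
Integrating and multiplying by $\|W_V\|_2\le C\sqrt d$ proves the claim.

**Exact ranks.** Shrink the weights slightly, and then perturb them to be invertible. This gives triples $\hat W$ of invertible matrices, arbitrarily close to $W$, that satisfy (1) strictly. The matrices in $\hat WP$ then satisfy (1) and have rank exactly $\tilde d$.

Let $x_n$ be the $n$th column of $\Xi$, and let $\mu_n$ be its relative frequency in $U$. The output at a token $x$ is
$$
W_V\,\frac{\sum_n\mu_n e^{x_n^\top Ax}\,x_n}{\sum_n\mu_n e^{x_n^\top Ax}}.
$$
This is jointly continuous in the weights and in $(x,\mu)$, which ranges over a compact set independent of $L$. For $\hat W$ close enough to $W$, replacing $WP$ by $\hat WP$ therefore moves every output column by at most $\sigma/\sqrt N$, for all inputs at once. Since $L\le mN$, the Frobenius error grows by at most $\sqrt m\,\sigma$.

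Each of the three assumptions is needed:

- If $W_V=0$, then (1) forces $\tilde W_V=0$.
- If $W_Q^\top W_K=0$, then (1) forces $\tilde W_Q$ and $\tilde W_K$ to have orthogonal ranges. They cannot both have rank $\tilde d>d/2$.
- If $\operatorname{rank}(\Xi)=\tilde d>d/2$ and $W_V\Xi=0$, then $\sigma=0$. Inputs of length one force $\tilde W_V\Xi=0$, so $\operatorname{rank}(\tilde W_V)\le d-\tilde d<\tilde d$.

**Weights in the lower bound.** Suppose that $\|U\|_2\le1$ and $\|A\|_2\le C$. Then $G=U^\top AU$ has entries in $[-C,C]$, and $\|G\|_F\le C\sqrt d$. Applying (5) along the path $tG$, $t\in[0,1]$, gives
$$
\|\mathrm{softmax}(G)-L^{-1}\mathbf 1\mathbf 1^\top\|_F\le Ce^{2C}\sqrt d/L .
$$
Let $P_1$ be a rank-one orthogonal projector that fixes $U\mathbf 1$. Keep $W_Q$ and $W_K$, and take $\tilde W_V=W_VP_1$. The error equals
$$
W_V(I-P_1)U\big(\mathrm{softmax}(G)-L^{-1}\mathbf 1\mathbf 1^\top\big).
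$$
Its Frobenius norm is at most $Ce^{2C}\sqrt d/L$, which is below any fixed positive multiple of $\sigma_2$ for large $L$. ∎

## Appendix D: Proof of Theorem 2

For the upper bound, we truncate the input and count ranks. For the lower bound, we let each head copy the leading tokens into its own block of positions. We use Weyl's inequality $\sigma_{a+b-1}(M+M')\le\sigma_a(M)+\sigma_b(M')$.

*Proof of Theorem 2.*

**The upper bound.** Head $i$ outputs $W_V^{(i)}US_i$, where $S_i$ is a softmax of logits in $[-1,1]$. The entries of $S_i$ are at most $e^2/L$, so $\|S_i\|_2\le e^2$.

Fix $j$ and let $r=\lfloor(j-1)/h\rfloor$. Keeping each $S_i$ fixed, replace $U$ by its rank-$r$ truncated SVD. This changes $Y$ by at most $e^2h\,\sigma_{r+1}$ in the spectral norm and leaves a matrix of rank at most $hr<j$. Hence $\sigma_j(Y)\le e^2h\,\sigma_{r+1}$.

The case $j=1$ gives $\sigma_1(Z)\ge1-e^2h/\sqrt D\ge1/2$. Weyl's inequality gives $\sigma_k(Z)\le\sigma_{k-j+1}+\sigma_j(Y)/\sqrt D$, and the claim follows.

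**The lower bound.** Let $U=[\,\operatorname{diag}(\sigma_1,\dots,\sigma_d)\ \ 0\,]$. For each head $a$ and each $1\le q\le d$, set $\pi_a(q)=b$ if $q=(a-1)d_h+b$ with $1\le b\le d_h$, and set $\pi_a(q)=d_h$ otherwise. Define
$$
W_Q^{(a)}=t\,[\,I_{d_h}\ \ 0\,],\qquad W_K^{(a)}e_q=e_{\pi_a(q)},\qquad W_V^{(a)}=[\,\operatorname{diag}(1,\dots,1,0)\ \ 0\,].
$$
For $q\le d$, column $q$ of the logits of head $a$ has one nonzero entry, a positive multiple of $t$ in row $\pi_a(q)$. Its softmax tends to $e_{\pi_a(q)}$ as $t\to\infty$. For $q>d$, the softmax is uniform. Thus $Z\to Z_\infty=[\,\Lambda\ \ T\,]$, where $\Lambda$ is diagonal with entries
$$
\lambda_{a,b}=\sigma_{(a-1)d_h+b}+\mathbb 1_{\{b<d_h\}}\,\sigma_b/\sqrt D,\qquad 1\le a\le h,\quad 1\le b\le d_h,
$$
and the entries of $T$ lie in $[0,1/L]$. In particular, $\sigma_1(Z_\infty)\le\|\Lambda\|_2+\|T\|_F\le3$.

If $b=\lceil k/i\rceil<d_h$, then the $ib\ge k$ entries $\lambda_{a,b'}$ with $a\le i$ and $b'\le b$ are all at least $\lambda_{i,b}$. Hence $\sigma_k(Z_\infty)\ge\sigma_k(\Lambda)\ge\lambda_{i,b}$, and
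$$
\frac{\sigma_k(Z_\infty)}{\sigma_1(Z_\infty)}\ge\frac{\lambda_{i,b}}3>\frac{\lambda_{i,b}}4 .
$$
There are finitely many pairs $(k,i)$, and singular values are continuous. All the required inequalities therefore hold for one sufficiently large $t$. ∎
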